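# Adversarially Robust Bayesian Linear Regression: Corrected Certificates by Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabanayagam, Tsuchida, Ong and Ghoshdastidar introduced an adversarially robust posterior for linear regression and stated a PAC-Bayesian bound on its adversarial risk. We look for a simpler proof of this bound and find that it is false in its stated generality, even for one-dimensional Gaussian data. No proof at full strength can therefore exist, and we give short proofs of what we can recover. First, one integration by parts gives a certificate for every sample size, prior variance and pair of training and test radii. When the test radius is at most $1/\sqrt2$ times the feature scale, it yields the stated bound with a different coefficient on the confidence term. This coefficient is optimal up to a constant factor. Second, for every radius, we prove the stated bound unchanged once the sample is large enough. Neither proof uses a PAC-Bayesian inequality or evaluates a normalizing constant.

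## 1 Introduction

Adversarial training replaces the loss at each sample by its largest value over a ball of perturbed inputs [Madry et al., 2018]. Sabanayagam et al. [2025] use this loss in a Gibbs posterior and state five generalization certificates for linear regression. We mark their numbered results with the prefix S. The central one is Theorem S4.6, which bounds the adversarial risk of the robust posterior at its training radius.

Their derivation combines a PAC-Bayesian theorem, a bound on a cumulant generating function (CGF), Gaussian estimates of normalizing constants and the Woodbury identity. The first two steps do not fit together. The theorem needs a CGF bound that is uniform in the parameter, while the bound supplied is averaged over the prior. This leaves a question:

*How much of the certificate is true, and can that part be proved directly from the posterior density?*

**We do not prove Theorem S4.6 at full strength, because it is false.** Our **contributions**, summarized in Table 1, are the following.

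(i) In Section 3 we bound a second moment of the robust posterior. The bound holds for every dataset and follows from one integration by parts.

(ii) In Section 4 we deduce a single certificate for the standard and adversarial risks of the Bayes and robust posteriors. We recover the inequality of Theorem S4.6, with its exact constants, in an explicit finite-sample range and for all sufficiently large samples.

(iii) In Section 5 we give two counterexamples. One concerns high confidence levels and the other concerns large radii.

| Radius | Sample size $n$ and confidence $1-\beta$ | Inequality of Theorem S4.6 | Result |
|---|---|---|---|
| $2\delta^2\le\sigma_x^2$ | all | true with $c\log\frac1\beta$ in place of $\frac1n\log\frac1\beta$ | Theorem 4.1 |
| $2\delta^2\le\sigma_x^2$ | $nc\le1$ or $\beta\ge e^{1-K}$ | true as stated | Corollary 4.2 |
| any | $n\ge n_0(\mathcal P,c,\beta)$ | true as stated | Theorem 4.3 |
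| $\delta=\sigma_x/10$ | $n=10^4$, $\beta\to0$ | false for a Gaussian model | Theorem 5.1 |
| $\delta^2=8\sigma_x^2$ | $n=4$, $\beta=0.005$ | false for a model with bounded features | Theorem 5.2 |

*Table 1: Status of the certificate. The symbols are defined in Section 2.*

Section 6 locates the gap in the original derivation and discusses earlier work. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\preceq$ for the positive semidefinite order. Throughout, $\beta\in(0,1)$ and $\sigma,\sigma_x,\sigma_p>0$.

### 2.1 Adversarial robustness

The samples $(x_i,y_i)$, $i=1,\dots,n$, are drawn independently from a distribution $\mathcal P$ on $\mathbb R^d\times\mathbb R$ with
$$y=x^\top\theta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }x,\qquad \mathbb E[xx^\top]\preceq\sigma_x^2I_d .$$
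The last condition covers both the assumption $\mathbb E\|x\|^2=\sigma_x^2$ of Sabanayagam et al. and the law $\mathcal N(0,\sigma_x^2I_d)$ in their experiments. We stack the data as $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$, and write $\xi=Y-X\theta^*$ for the noise vector.

For a radius $\delta\ge0$, the adversarial loss, its sum over the sample and its risk are
$$\ell_\delta(\theta,(x,y))=\max_{\|\widetilde x-x\|\le\delta}\frac{(y-\widetilde x^\top\theta)^2}{2\sigma^2},\qquad \mathcal L_\delta(\theta)=\sum_{i=1}^n\ell_\delta(\theta,(x_i,y_i)),\qquad R_\delta(\theta)=\mathbb E_{\mathcal P}\,\ell_\delta(\theta,(x,y)).$$
We omit the constant $\frac12\log(2\pi\sigma^2)$ of the negative log-likelihood, as the original proofs do in Lemmas SC.1 and SC.2. Our counterexamples have $\sigma=1$, so restoring the constant only enlarges the violations.

### 2.2 Probabilistic inference

With prior $\pi=\mathcal N(0,\sigma_p^2I_d)$, the *robust posterior* is
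$$q_\delta(\theta)\propto e^{-V(\theta)},\qquad V(\theta)=\mathcal L_\delta(\theta)+\frac{\|\theta\|^2}{2\sigma_p^2}.$$
We study $\mathbb E_{q_\delta}R_{\hat\delta}$, where $\hat\delta$ is the test radius. Taking $\delta=0$ gives the Bayes posterior, and taking $\hat\delta=0$ gives the standard risk.

### 2.3 The stated certificate

Set
$$b=\frac{\sigma_x^2\|\theta^*\|^2}{\sigma^2},\qquad c=\frac{2\sigma_p^2(\sigma_x^2+\hat\delta^2)}{\sigma^2},\qquad K=1+\frac{b+cd}{1-c}\quad(\text{for }c<1).$$
The constant $K$ equals the term $s^2/(2(1-c))$ of Sabanayagam et al. Their data-dependent terms are
$$B=\frac1{2n}\log\det U_d+\frac{1}{nk_\delta\sigma^2}Y^\top U_n^{-1}Y,$$
where
$$k_\delta=1+\frac{2n\delta^2\sigma_p^2}{\sigma^2},\qquad U_d=k_\delta I_d+\frac{2\sigma_p^2}{\sigma^2}X^\top X,\qquad U_n=k_\delta I_n+\frac{2\sigma_p^2}{\sigma^2}XX^\top .$$
Since $k_\delta\ge1$, we have $B\ge0$.

**Claim 2.1** (Theorem S4.6). *If $\hat\delta=\delta$ and $c<1$, then with probability at least $1-\beta$,*
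$$\mathbb E_{q_\delta}R_\delta\le B+K+\frac1n\log\frac1\beta. \tag{1}$$

## 3 Moments of the Adversarially Robust Posterior

We begin with the known closed form of the loss [see, for example, Ribeiro and Schön, 2022].

**Lemma 3.1** (Closed form). *The loss $\ell_\delta$ is convex in $\theta$, and*
$$\ell_\delta(\theta,(x,y))=\frac{\big(|y-x^\top\theta|+\delta\|\theta\|\big)^2}{2\sigma^2}.$$

The risk is thus controlled by $\|\theta-\theta^*\|^2$ and $\|\theta\|^2$. The next lemma bounds the two together.

**Lemma 3.2** (Second moment). *Let $P$ be the orthogonal projection onto the column space of $X$, and let $Z=\|P\xi\|/\sigma$. For every dataset and every $\delta\ge0$,*
$$\mathbb E_{q_\delta}\Big[\|\theta-\theta^*\|^2+\tfrac12\|\theta\|^2\Big]\le\|\theta^*\|^2+\sigma_p^2\Big(2d+1+\tfrac12Z^2\Big).$$

The right side does not involve $\delta$. It depends on the data only through a projection of the noise onto at most $d$ dimensions. Both lemmas are proved in Appendix A.

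## 4 Standard and Adversarial Generalization Certificates

The proofs for this section are in Appendix B.

### 4.1 Certificates for every sample size

Lemma 3.2 and a chi-squared tail bound give our main result.

**Theorem 4.1** (Corrected certificate). *With probability at least $1-\beta$, simultaneously for all $\delta,\hat\delta\ge0$ and $\sigma_p>0$,*
$$\mathbb E_{q_\delta}R_{\hat\delta}\le\Big(\frac12+\frac{\hat\delta^2}{\sigma_x^2}\Big)\Big[1+b+\frac{3\sigma_p^2\sigma_x^2}{\sigma^2}\Big(d+\log\frac1\beta\Big)\Big]. \tag{2}$$
*On the same event, whenever $2\hat\delta^2\le\sigma_x^2$,*
$$\mathbb E_{q_\delta}R_{\hat\delta}\le1+b+cd+c\log\frac1\beta. \tag{3}$$

The theorem does not require $c<1$. When $c<1$ we have $1+b+cd\le K$, so (3) gives (1) with $c$ in place of $1/n$, and $B$ can be dropped. Because the bound is simultaneous, the radii and the prior variance may be chosen after seeing the data.

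**Corollary 4.2** (The stated certificate in an explicit range). *Let $c<1$ and $2\hat\delta^2\le\sigma_x^2$. Suppose that $nc\le1$ or $\beta\ge e^{1-K}$. Then with probability at least $1-\beta$, for all $\delta\ge0$,*
$$\mathbb E_{q_\delta}R_{\hat\delta}\le K+\frac1n\log\frac1\beta .$$
*In particular, Claim 2.1 holds in this range.*

For illustration, the synthetic experiment of Sabanayagam et al. has $d=5$, $\sigma^2=1/9$, $\sigma_p^2=0.01$ and $\|\theta^*\|^2=0.5$. If we take $\sigma_x=1$ and $\hat\delta=0.1$, then $K>7.6$. The corollary then covers every $n$ and every $\beta\ge0.002$.

### 4.2 Certificates for every radius

For large samples no restriction on $\delta/\sigma_x$ is needed.

**Theorem 4.3** (The stated certificate for large samples). *Let $\hat\delta=\delta$ and $c<1$. There is $n_0=n_0(\mathcal P,c,\beta)$ such that, for each $n\ge n_0$, with probability at least $1-\beta$,*
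$$\mathbb E_{q_\delta}R_\delta\le K.$$
*In particular, Claim 2.1 holds for $n\ge n_0$. If $x\sim\mathcal N(0,\sigma_x^2I_d)$, one can take*
$$n_0=49c^{-2}\big(\sqrt{d+1}+\sqrt{2\log(2/\beta)}\big)^2.$$

For a fixed model and confidence level, Claim 2.1 can therefore fail at only finitely many sample sizes.

## 5 Counterexamples

Both examples have $d=1$, $\mathbb Ex=0$, $\mathbb Ex^2=\sigma_x^2$, $\hat\delta=\delta$ and $c<1$. They meet all the hypotheses of Theorem S4.6. The proofs are in Appendix C.

### 5.1 The confidence term

**Theorem 5.1.** *Let $x\sim\mathcal N(0,1)$, $\theta^*=0$, $\sigma=1$, $n\delta^2\sigma_p^2=1$ and $c<1$. If $\kappa\le c/18-3/n$, then there are arbitrarily small $\beta$ for which*
$$\Pr\Big(\mathbb E_{q_\delta}R_\delta>B+K+\kappa\log\frac1\beta\Big)>\beta .$$
*This remains true if the factor $1/k_\delta$ in $B$ is replaced by $k_\delta$.*

For $\delta=\sigma_p=0.1$ and $n=10^4$ we have $c=0.0202$, and $\kappa=1/n$ is allowed. Hence Claim 2.1 is false. The same example refutes the other four certificates (Remark C.1). Letting $n$ grow with $\sigma_p$ fixed shows that the coefficient $c$ of $\log(1/\beta)$ in (3) cannot be uniformly improved by a factor larger than 18.

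### 5.2 The radius

The second example has an ordinary confidence level.

**Theorem 5.2.** *Let $n=4$, $\sigma=\delta=1$, $\sigma_p^2=1/4$ and $\beta=0.005$. Let $x$ take each of the values $\pm8$ with probability $1/1024$, and be zero otherwise. For every constant $C$ and all sufficiently large $\theta^*$,*
$$\Pr\big(\mathbb E_{q_\delta}R_\delta>B+K+C\big)>\beta .$$

Thus no change to the confidence term that is independent of $\theta^*$ can repair (1) for all radii. Unlike Theorem 5.1, this example uses the factor $1/k_\delta$ as printed.

## 6 Discussion and Related Work

**The gap in the original derivation.** Put $\psi_\theta=\log\mathbb E_{\mathcal P}\exp\big(R_\delta(\theta)-\ell_\delta(\theta,(x,y))\big)$. A PAC-Bayesian argument with $n$ samples produces the term $\frac1n\log\mathbb E_\pi e^{n\psi_\theta}$. Theorem 6 of Banerjee and Montúfar [2021] avoids this term by assuming a bound on $\sup_\theta\psi_\theta$. The proof of Lemma S4.2 bounds only $\log\mathbb E_\pi e^{\psi_\theta}$, which by Jensen's inequality is the smallest of these three quantities. Morningstar et al. [2020] had already pointed out this kind of gap in Corollaries 4 and 5 of Germain et al. [2016], the model for the certificates studied here. Theorem 5.1 shows that in the present setting the conclusion also fails.

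There is a separate algebraic slip in the last line of Lemma SC.2, where the preceding line gives $k_\delta$ rather than $1/k_\delta$. Our positive results hold with either factor, and correcting it does not rescue the claim.

**PAC-Bayesian bounds for linear regression.** Shalaeva et al. [2020] restate the bound of Germain et al. with an explicit restriction on the temperature and then sharpen it. At temperature $n$, that restriction is the analogue of $nc\le1$ in Corollary 4.2. Guo et al. [2025] give conditions for convergence and treat multivariate outputs. These works concern the unperturbed loss. We know of no other proof or repair of the certificates for the robust posterior.

**Adversarial linear regression.** Javanmard et al. [2020], Xing et al. [2020] and Ribeiro et al. [2023] study the risk and the regularizing effect of adversarially robust point estimators. The robust posterior, and the problem of certifying it, are due to Sabanayagam et al.

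**Origins of the method.** Risk bounds by integration by parts go back to Stein [1981]. Dalalyan et al. [2018] apply the technique under a Gibbs posterior. Integrating a density over the tail of its squared radius is the standard way to extend Stein's identity to spherically symmetric laws [Brandwein and Strawderman, 2012]. In Lemma 3.2 we adapt this device to a non-spherical density by holding the residuals fixed. The proof of Theorem 4.3 uses two familiar tools: comparison of sample and population covariances [e.g., Hsu et al., 2014], and a variant of the bound $\mathbb EV\le\min V+d$ for log-concave densities [e.g., Bobkov and Madiman, 2011].

## 7 Conclusion

The stated certificate for the robust posterior is not valid uniformly over its parameters. Integration by parts gives a valid replacement, and also proves the original inequality in the ranges listed in Table 1. In those ranges its data-dependent terms are unnecessary.

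We have not determined the exact set of parameters on which (1) holds, and we do not claim that the threshold $2\hat\delta^2\le\sigma_x^2$ is sharp. Like the original certificates, ours depend on $\|\theta^*\|$ and need not approach the optimal risk as $n$ grows.

---

# Supplementary Material

Dividing $x,y,\delta,\hat\delta,\sigma_x$ and $\sigma$ by $\sigma$ leaves the losses, the posterior and the quantities $b,c,K,B,Z$ unchanged. We therefore take $\sigma=1$ in all proofs.

## A Proofs of the Lemmas in Section 3

### A.1 Closed form (Lemma 3.1)

The loss is a maximum of convex functions of $\theta$, so it is convex. As $\widetilde x$ ranges over the ball, $(\widetilde x-x)^\top\theta$ ranges over $[-\delta\|\theta\|,\delta\|\theta\|]$. The largest value of $|y-\widetilde x^\top\theta|$ is therefore $|y-x^\top\theta|+\delta\|\theta\|$. ∎

### A.2 Second moment (Lemma 3.2)

Write $u=X(\theta-\theta^*)$, so that the residual vector is $\xi-u$. Put $\lambda=\sigma_p^{-2}+n\delta^2$, and for $v\ge0$ define
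$$H(\theta,v)=\tfrac12\|\xi-u\|^2+\delta\sqrt v\,\|\xi-u\|_1+\tfrac\lambda2v .$$
By Lemma 3.1, $V(\theta)=H(\theta,\|\theta\|^2)$. Hence
$$H(\theta,\|\theta\|^2+w)\ge V(\theta)+\tfrac\lambda2w\qquad\text{for }w\ge0. \tag{4}$$

Let $D=(\theta-\theta^*)^\top\nabla_\theta$, so that $Du=u$. Since $u=Pu$, we have $u^\top\xi\le\|u\|Z$. For $\theta$ outside finitely many hyperplanes,
$$
\begin{aligned}
-DH&=u^\top(\xi-u)+\delta\sqrt v\;u^\top\operatorname{sign}(\xi-u)\\
&\le\|u\|\big(Z+\delta\sqrt{nv}\big)-\|u\|^2\\
&\le\tfrac14\big(Z+\delta\sqrt{nv}\big)^2\le\tfrac\lambda4\big(\sigma_p^2Z^2+v\big).
\end{aligned}\tag{5}
$$
The last step is the Cauchy–Schwarz inequality.

Now let $\Phi(\theta)=\int_{\|\theta\|^2}^\infty e^{-H(\theta,v)}\,\mathrm dv$. We have $H\ge\lambda v/2$ and $\|\nabla_\theta H\|=O(1+\|\theta\|+\sqrt v)$. So $\Phi$ is locally Lipschitz, and both $\Phi$ and $\nabla\Phi$ have Gaussian decay. Consequently
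$$\operatorname{div}\big((\theta-\theta^*)\Phi\big)=-2\theta^\top(\theta-\theta^*)\,e^{-V}+\int_{\|\theta\|^2}^\infty(d-DH)\,e^{-H}\,\mathrm dv$$
integrates to zero over $\mathbb R^d$. By (5) and then (4), the integral on the right is at most
$$e^{-V}\int_0^\infty\Big(d+\tfrac\lambda4\big(\sigma_p^2Z^2+\|\theta\|^2+w\big)\Big)e^{-\lambda w/2}\,\mathrm dw=e^{-V}\Big(\frac{2d+1}\lambda+\frac{\sigma_p^2Z^2+\|\theta\|^2}2\Big).$$
Integrate over $\theta$, divide by $\int e^{-V}$ and use $1/\lambda\le\sigma_p^2$. This gives
$$\mathbb E_{q_\delta}\Big[2\theta^\top(\theta-\theta^*)-\tfrac12\|\theta\|^2\Big]\le\sigma_p^2\Big(2d+1+\tfrac12Z^2\Big).$$
The identity $2\theta^\top(\theta-\theta^*)=\|\theta-\theta^*\|^2+\|\theta\|^2-\|\theta^*\|^2$ finishes the proof. ∎

## B Proofs of the Results in Section 4

### B.1 Corrected certificate (Theorem 4.1)

Given $X$, the variable $Z^2$ is chi-squared with at most $d$ degrees of freedom. We claim that with probability at least $1-\beta$,
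$$\tfrac12Z^2\le d-1+3\log\tfrac1\beta. \tag{6}$$
For $d\le2$ this follows from $\Pr(\chi_2^2>2t)=e^{-t}$. For $d\ge3$ it follows from Markov's inequality, since $\mathbb Ee^{Z^2/6}\le(3/2)^{d/2}\le e^{(d-1)/3}$. The event (6) does not involve $\delta$, $\hat\delta$ or $\sigma_p$.

Put $a=\frac12+\hat\delta^2/\sigma_x^2$. For any real $r$, the Cauchy–Schwarz inequality gives
$$\tfrac12\big(|r|+\hat\delta\|\theta\|\big)^2\le a\big(r^2+\tfrac12\sigma_x^2\|\theta\|^2\big).$$
Take $r=y-x^\top\theta$, for which $\mathbb E_{\mathcal P}r^2\le1+\sigma_x^2\|\theta-\theta^*\|^2$. Then
$$R_{\hat\delta}(\theta)\le a\Big[1+\sigma_x^2\Big(\|\theta-\theta^*\|^2+\tfrac12\|\theta\|^2\Big)\Big].$$
Averaging over $q_\delta$ and applying Lemma 3.2 and (6) gives (2). If $2\hat\delta^2\le\sigma_x^2$, then $a\le1$ and $3a\sigma_p^2\sigma_x^2=\sigma_p^2\big(\frac32\sigma_x^2+3\hat\delta^2\big)\le c$. This gives (3). ∎

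### B.2 Explicit range (Corollary 4.2)

Since $b+cd=(1-c)(K-1)$, the right side of (3) equals
$$K+c\Big(\log\frac1\beta-(K-1)\Big).$$
If $\beta\ge e^{1-K}$, this is at most $K$. If $nc\le1$, it is at most $K+\frac1n\log\frac1\beta$. Inequality (1) follows because $B\ge0$. ∎

### B.3 Large samples (Theorem 4.3)

Let $\Sigma$ and $\widehat\Sigma$ be the population and sample second-moment matrices of $(x,y)\in\mathbb R^{d+1}$, and put $\eta=c/3$. The vector $(x,y)$ lies almost surely in the range of $\Sigma$. By the law of large numbers on that subspace, there is $n_0\ge2/\eta$ such that, for each $n\ge n_0$, with probability at least $1-\beta$,
$$(1-\eta)\Sigma\preceq\widehat\Sigma\preceq(1+\eta)\Sigma. \tag{7}$$
On this event $\|Y\|^2/n\le(1+\eta)(1+b)$. Also, by Lemma 3.1, for all $\theta$,
$$R_\delta(\theta)\le\mathbb E_{\mathcal P}(y-x^\top\theta)^2+\delta^2\|\theta\|^2\le\frac{\|Y-X\theta\|^2+n\delta^2\|\theta\|^2}{(1-\eta)n}\le\frac{2\mathcal L_\delta(\theta)}{(1-\eta)n}.$$

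Convexity gives $\mathcal L_\delta(\theta)\le V(\theta)\le V(0)+\theta^\top\nabla V(\theta)$ almost everywhere. Integration by parts gives $\mathbb E_{q_\delta}[\theta^\top\nabla V]=d$. Hence $\mathbb E_{q_\delta}\mathcal L_\delta\le\frac12\|Y\|^2+d$. Since $2/n\le\eta$,
$$\mathbb E_{q_\delta}R_\delta\le\frac{(1+\eta)(1+b)+\eta d}{1-\eta}\le\frac{1+2\eta}{1-\eta}\big(1+b+c(d-1)\big)\le\frac{1+b+c(d-1)}{1-3\eta}=K.$$

For Gaussian features we use the following result [Davidson and Szarek, 2001, Theorem II.13]. If $G$ is an $n\times m$ matrix of independent standard normal entries and $n\ge m$, then with probability at least $1-2e^{-t^2/2}$ all its singular values lie within $\sqrt m+t$ of $\sqrt n$.

Apply this to the matrix with rows $\Sigma^{-1/2}(x_i,y_i)$, with $m=d+1$ and $t=\sqrt{2\log(2/\beta)}$. For the stated $n_0$, which exceeds $2/\eta$, the eigenvalues of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ lie in $[(1-c/7)^2,(1+c/7)^2]$. This interval is contained in $[1-\eta,1+\eta]$, so (7) holds. ∎

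## C Proofs of the Theorems in Section 5

Both proofs use the following fact for $d=1$ and $m>0$:
$$V'\le0\text{ on }(0,m)\quad\Longrightarrow\quad\mathbb E_{q_\delta}\theta\ge m-\sigma_p. \tag{8}$$
Indeed, $V-\theta^2/(2\sigma_p^2)$ is convex, so $-V'(\theta)\ge(m-\theta)/\sigma_p^2$ for almost every $\theta<m$. Integration by parts then gives
$$\mathbb E_{q_\delta}(m-\theta)_+^2\le\sigma_p^2\,\mathbb E_{q_\delta}\big[-(m-\theta)_+V'(\theta)\big]=\sigma_p^2\,q_\delta(\theta<m)\le\sigma_p^2 .$$
Jensen's inequality yields (8).

### C.1 The confidence term (Theorem 5.1)

For $T>0$, let $E_T$ be the event that $x_i\in[2\delta,3\delta]$ and $y_i\in[T,T+1]$ for all $i$. Set $\beta=\frac12\Pr(E_T)$. We let $T\to\infty$ with the model and $n$ fixed, and all error terms below are uniform on $E_T$. The $x_i$ and $y_i$ are independent standard normal variables, so
$$\log\frac1\beta=\Big(\frac n2+o(1)\Big)T^2 .$$

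On $E_T$, all residuals are positive for $0<\theta<T/(3\delta)$. Since $\sigma_p^{-2}=n\delta^2$, on that interval
$$V'(\theta)=n\delta^2\theta-\sum_{i=1}^n(x_i-\delta)\big(y_i-(x_i-\delta)\theta\big)\le n\delta^2\theta-n\delta(T-2\delta\theta)<0 .$$
Using $R_\delta(\theta)\ge R_0(\theta)\ge\theta^2/2$ and (8), we obtain
$$\mathbb E_{q_\delta}R_\delta\ge\mathbb E_{q_\delta}R_0\ge\Big(\frac1{18\delta^2}-o(1)\Big)T^2. \tag{9}$$

On $E_T$ the determinant in $B$ is bounded. Since $U_n\succeq k_\delta I_n$, the quadratic term in $B$ is at most $\|Y\|^2/n\le(T+1)^2$, whether its factor is $1/k_\delta$ or $k_\delta$. Thus
$$B+K+\kappa\log\frac1\beta\le\Big(1+\frac{n\kappa}2+o(1)\Big)T^2. \tag{10}$$

Finally, $nc=2/\delta^2+2$, so the hypothesis on $\kappa$ gives
$$1+\frac{n\kappa}2\le\frac{nc}{36}-\frac12=\frac1{18\delta^2}-\frac49 .$$
For large $T$, the lower bound (9) exceeds the upper bound (10) throughout $E_T$. This event has probability $2\beta$. ∎

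**Remark C.1** (The other four certificates). Take $\delta=\sigma_p=0.1$ and $n=10^4$, and take $\hat\delta=0.05$ in Theorems S4.4 and S4.7. On $E_T$, the right side of each of Theorems S4.3–S4.7 is at most
$$\frac2n\|Y\|^2+\frac1n\log\frac1\beta+O(1)=\Big(\frac52+o(1)\Big)T^2.$$
By (9), the risk of $q_\delta$ at any test radius is at least $(50/9-o(1))T^2$. The Bayes posterior has mean $\sum_ix_iy_i\big/\sum_i(x_i^2+0.01)$. This is at least $3T$, because $x^2+0.01\le x/3$ on $[0.2,0.3]$. Its risk at any test radius is therefore at least $\frac92T^2$. So all five inequalities fail on $E_T$ for large $T$.

### C.2 The radius (Theorem 5.2)

Here $\sigma_x^2=1/8$, $c=9/16$ and $k_\delta=3$. Let $E$ be the event that exactly one $x_i$ is nonzero and that $|\xi_i|\le3$ for all $i$. Then
$$\Pr(E)\ge\frac4{512}\Big(\frac{511}{512}\Big)^3(0.997)^4>0.007>\beta .$$
Permuting the samples or negating a pair $(x_i,y_i)$ changes neither $q_\delta$ nor $B$. On $E$ we may therefore assume that $x_1=8$. For $0<\theta<\theta^*-1$ the first residual is positive, and
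$$V'(\theta)=4\theta-7(8\theta^*+\xi_1-7\theta)+\sum_{i=2}^4(|\xi_i|+\theta)\le56(\theta-\theta^*)+30<0 .$$
Since $R_\delta(\theta)\ge\delta^2\theta^2/2=\theta^2/2$, (8) gives $\mathbb E_{q_\delta}R_\delta\ge\big(\frac12-o(1)\big)(\theta^*)^2$ as $\theta^*\to\infty$.

On the other hand, $U_d=35$ and $U_n=\operatorname{diag}(35,3,3,3)$. Uniformly on $E$,
$$B+K+C=\Big(\frac{64}{12\cdot35}+\frac27+o(1)\Big)(\theta^*)^2=\Big(\frac{46}{105}+o(1)\Big)(\theta^*)^2 .$$
As $46/105<1/2$, we have $\mathbb E_{q_\delta}R_\delta>B+K+C$ throughout $E$ once $\theta^*$ is large. ∎
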